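# CONVERGENCE OF SHADOW PRICES AND THE LAW OF PRECAUTIONARY GROWTH: INTEREST EQUAL TO TIME PREFERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-run course of optimal saving is determined for a saver who cannot borrow and whose sure rate of interest equals the rate of time preference. Income is any bounded random process and the information structure is arbitrary. For smooth utility with non-increasing absolute risk aversion, consumption tends to infinity, apart from a null set, on exactly those histories along which the conditional variances of discounted future income have an infinite sum. When marginal utility is convex, an integral test identifies all utilities for which this criterion is valid. If the curvature of utility varies slowly, divergent consumption is a diffusion depending on utility alone, read on a clock asymptotic to accumulated risk. For constant relative risk aversion γ this is the Bessel process of dimension γ+2. With such utility the Bessel limit also holds for unbounded stationary ergodic incomes with finite variance and uncertain present value.

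## I. INTRODUCTION

This Paper determines when the shadow price of an optimal saving plan tends to zero, and how fast, in the classical permanent income model with general risks. Foldes (1978a) showed that the martingale property of shadow prices requires no independence, stationarity or Markov structure, and remarked that it should lead to results on convergence. The martingale convergence theorem supplies a limit. It does not say whether the limit is positive, so that the saver settles down, or zero, so that wealth accumulates for ever. We answer this question in terms of the data of the problem.

The model is the case of Foldes' one-good economy in which capital earns a sure return equal to the rate of time preference, other income is random, and capital must be non-negative. This is the case in which risk alone decides the outcome. At a higher rate of interest consumption diverges even without risk, while at a lower rate assets remain bounded under standard conditions (Schechtman and Escudero, 1977). Utility is twice continuously differentiable, with negative second derivative and the usual Inada conditions. The saver may learn about future income in any way whatever. Random interest and diminishing returns are not treated.

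The results are expressed through one process, the *accumulated risk* $V_t$. This is the sum up to date $t$ of the conditional variances of the revisions of permanent income, and it can be computed without solving the problem of saving.

(a) *Criterion.* If income is bounded, consumption tends to infinity almost surely where $V_\infty=\infty$. If absolute risk aversion is non-increasing, consumption has a finite limit almost surely where $V_\infty<\infty$. For convex marginal utility, this converse holds for all bounded incomes if and only if $\int^\infty U''(x+b)/U''(x)\,dx=\infty$ for every $b>0$.

(b) *Law of growth.* Let income be bounded and let $U''(x+b)/U''(x)\to1$ as $x\to\infty$, locally uniformly in $b$. Then consumption can be represented as $D(S_t)$, where $D$ is a diffusion determined by $U$, and $S_t/V_t\to1$ wherever $V_\infty=\infty$. For constant relative risk aversion $\gamma$, $D$ is the Bessel process of dimension $\gamma+2$. This gives a limiting distribution and almost sure upper and lower rates of growth.

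(c) *Unbounded incomes.* For constant relative risk aversion, the Bessel limit holds for every stationary ergodic income with finite variance whose present value is not known in advance. Expected wealth then grows like an explicit multiple of $\sqrt t$.

The economic content of (b) is that the persistence and skewness of income, and the timing of news about it, affect long-run growth to first order only through the speed of a clock. With logarithmic utility, for example, consumption on that clock behaves like the distance from the origin of a Brownian motion in three dimensions.

The familiar second-order expansion of the Euler equation suggests part of this, since it makes the drift of consumption equal to its variance times half of Kimball's (1990) absolute prudence. But the variance of consumption is endogenous. It responds to news about future risk as well as future income, and under general risks there is no policy function of a finite-dimensional state from which to compute it. The main step below is to compare it with $V$ along individual histories.

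Among earlier writings, three are directly relevant. Schechtman (1976) and Sotomayor (1984) proved divergence of assets for independent, identically distributed incomes, the former without interest or discounting. The closest work is Chamberlain and Wilson (2000), who admit general dependence and also random interest and unbounded incomes. In the present case their hypothesis is that the conditional distribution of discounted income is spread out uniformly over dates and histories, which keeps its variance above a positive constant. For bounded incomes, (a) replaces this sufficient condition by a necessary and sufficient one. I know of no earlier criterion of this kind, and of no earlier law of growth for this problem apart from the closed forms for unconstrained savers with quadratic or exponential utility (Hall, 1978; Caballero, 1990).

Several tools are borrowed. The accounting for permanent income is that of Hall (1978) and Flavin (1981), and the variational arguments are those of Foldes (1978a). The embedding of martingales in Brownian motion is the method of Skorokhod and of Strassen (1967). Bessel limits for Markov chains with drift of order $1/x$ go back to Lamperti (1962).

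Section II defines the model and the clock, and Section III collects estimates for the optimum. Results (a), (b) and (c) are Theorems 1, 2 and 3, proved in Sections IV, V and VI.

## II. THE MODEL

Let $(\Omega,\mathcal A,P)$ be a probability space. The *information structure* is an ascending family of σ-algebras $(\mathcal A_t;\ t=0,1,\dots)$, and $\mathcal A_0$ need not be trivial. We write $E_t$ and $\mathrm{Var}_t$ for expectation and variance conditional on $\mathcal A_t$, and $\Delta z_t=z_t-z_{t-1}$. Relations between random variables hold almost surely (a.s.).

*Income* is a non-negative adapted process $(e_t)$ with $\sup_t Ee_t^2<\infty$. The initial endowment $W>0$ and the discount factor $\beta\in(0,1)$ are constants. A *plan* is an adapted capital process $k\ge0$ such that consumption $c$, defined by

$$w_0=W,\qquad w_t=k_{t-1}/\beta+e_t,\qquad c_t=w_t-k_t, \tag{1}$$

is non-negative.

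The utility function $U$ is twice continuously differentiable on $(0,\infty)$, with $U(0)=U(0+)\ge-\infty$. Throughout, its derivative $u$ satisfies

$$u'<0,\qquad u(0+)=\infty,\qquad u(\infty)=0 .$$

A plan is *optimal* if it maximises

$$\phi(k)=E\sum_{t\ge0}\beta^tU(c_t). \tag{2}$$

Discounting and compound interest cancel, so Foldes' reduced *shadow price* is simply $y_t=u(c_t)$.

The annuity value of future income, and its forecast, are

$$H_t=(1-\beta)\sum_{j\ge1}\beta^je_{t+j},\qquad h_t=E_tH_t .$$

Since $H_t=\beta[(1-\beta)e_{t+1}+H_{t+1}]$, the *revision*

$$\varepsilon_{t+1}=(1-\beta)e_{t+1}+h_{t+1}-h_t/\beta$$

satisfies $E_t\varepsilon_{t+1}=0$. The *accumulated risk* is

$$V_T=\sum_{t<T}E_t\varepsilon_{t+1}^2 . \tag{3}$$

We have $H_t-h_t=\beta(\varepsilon_{t+1}+H_{t+1}-h_{t+1})$, and hence by orthogonality

$$\mathrm{Var}_tH_t=\beta^2E_t\big(\varepsilon_{t+1}^2+\mathrm{Var}_{t+1}H_{t+1}\big). \tag{4}$$

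For any plan, *permanent income* is $(1-\beta)w_t+h_t$. Its excess over consumption,

$$p_t=(1-\beta)w_t+h_t-c_t,$$

will be called *precautionary saving*. Substitution from (1) gives the identity

$$\Delta c_{t+1}=\varepsilon_{t+1}+p_t/\beta-p_{t+1}. \tag{5}$$

Write $d_t=E_t\Delta c_{t+1}$ and $q_t=E_t(\Delta c_{t+1})^2$. Conditional expectations in (5) yield

$$p_t=\beta\,(d_t+E_tp_{t+1}). \tag{6}$$

The following assumptions are imposed only where they are mentioned.

ASSUMPTION (i). There is a constant $L>0$ such that $e_t\le L$ for all $t$.

ASSUMPTION (ii). The marginal utility $u$ is convex.

## III. ESTIMATES FOR THE OPTIMUM

Since the constraint $k_t\ge0$ may bind, we first establish the conditions of optimality in the form needed here.

**Lemma 1.** *There is a unique optimal plan. It has $c_t>0$, $Ey_t<\infty$ and*

$$E_ty_{t+1}\le y_t,\quad\text{with equality on }\{k_t>0\}, \tag{7}$$

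$$c_t\ge(1-\beta)w_t. \tag{8}$$

*Under A.(i) it satisfies $c_t\le(1-\beta)w_t+\beta L$. Under A.(ii) it satisfies $d_t\ge0$ and $p_t\ge0$.*

*Proof.* [1] *Existence.* Put $\bar W=W+\sum_{t\ge1}\beta^te_t\in L^2$. Every plan has $\sum\beta^tc_t\le\bar W$ and $\beta^tk_t\le \bar W$. The plans therefore form a convex set which is compact in the product of the weak topologies of the spaces $L^2(\mathcal A_t)$.

For each $\delta>0$ there is a constant $a_\delta$ with $U^+(x)\le a_\delta+\delta x$. By Fatou's lemma and concavity, each $EU(c_t)$ is weakly upper semi-continuous in $k$. The same bound shows that $E\sum_{t>T}\beta^tU^+(c_t)\to0$ uniformly over plans, so $\phi$ is upper semi-continuous too. The plan $k^0\equiv\beta W$ has consumption $c^0_t\ge(1-\beta)W$, hence finite welfare. Thus an optimum $k^*$ exists. It is unique by strict concavity.

For the same reasons, for each $N\ge1$ some plan $k^N$ maximises

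$$\phi_N(k)=E\Big\{\sum_{t<N}\beta^tU(c_t)+\frac{\beta^N}{1-\beta}\,U\big((1-\beta)w_N\big)\Big\}.$$

We choose it so that $c_t=(1-\beta)w_t$ for $t\ge N$. Its consumption is then non-decreasing from $N$ onwards, so $\phi(k^N)\ge\phi_N(k^N)$.

[2] *Variations.* Consider either $k^*$, or $k^N$ at dates up to $N$. Move the plan a fraction $\alpha$ of the way towards $k^0$. As $\alpha\downarrow0$, the difference quotients of $U(c_t)$ increase to $y_t(c_t^0-c_t)$, and they are bounded below by $U(c^0_t)-U(c_t)$. Optimality and monotone convergence show that $y_t(c_t^0-c_t)$ is integrable. Hence $c_t>0$ and $Ey_t<\infty$.

Now fix $t$, with $t<N$ in the case of $k^N$. Raise $k_t$ slightly on an event $A\in\mathcal A_t$ contained in $\{c_t>\delta\}$. Dominated convergence gives $E\{(y_{t+1}-y_t)I(A)\}\le0$, where $I(A)$ is the indicator of $A$.

Suppose also that (8) holds at $t+1$. On $\{k_t>\delta\}$ we then have $c_{t+1}\ge(1-\beta)\delta/\beta$. So $k_t$ may be lowered slightly on any $A\in\mathcal A_t$ within this event, and dominated convergence gives the reverse inequality. Letting $\delta\downarrow0$, we see that (8) at $t+1$ implies (7) at $t$.

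[3] *The bounds for $k^N$.* The bounds on $c_t$ and $p_t$ hold for $t\ge N$. Suppose that they hold at $t+1\le N$, so that (7) holds at $t$.

On $\{c_t<(1-\beta)w_t\}$ we have $k_t>\beta w_t$, and so $c_{t+1}\ge(1-\beta)k_t/\beta>c_t$. By the equality in (7), this event is null.

Under A.(i), on $\{c_t>(1-\beta)w_t+\beta L\}$ we have
$$c_{t+1}\le(1-\beta)(w_t-c_t)/\beta+L<c_t.$$
By the inequality in (7), this event is null.

Under A.(ii), Jensen's inequality and (7) give $d_t\ge0$, and then (6) gives $p_t\ge0$.

[4] *Passage to the limit.* The plan $\hat k=(1-\alpha)k^*+\alpha k^0$ has $w_N\ge\alpha W$ for all $N$. Therefore
$$\liminf_N\phi(k^N)\ge\liminf_N\phi_N(\hat k)\ge\phi(\hat k)\ge(1-\alpha)\phi(k^*)+\alpha\phi(k^0).$$
As $\alpha\in(0,1)$ is arbitrary, every weak cluster point of $(k^N)$ is optimal, and so equals $k^*$. The bounds on $c_t$ and $p_t$ define closed convex sets, so $k^*$ satisfies them. Now [2] gives (7), and under A.(ii) Jensen's inequality gives $d_t\ge0$. ∎

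From now on all symbols refer to the optimum. The positive super-martingale $y$ has a finite limit a.s., so $c_t$ has a limit $c_\infty\in(0,\infty]$. Moreover $c_\infty=\infty$ exactly when $y_t\to0$.

Under A.(i) we have $0\le h_t\le\beta L$. The two bounds on consumption in Lemma 1, applied at $t$ and $t+1$, then give

$$|\varepsilon_t|\le L,\qquad|p_t|\le\beta L,\qquad|\Delta c_t|\le L,\qquad \Big|k_t-\frac{\beta c_t}{1-\beta}\Big|\le\frac{\beta L}{1-\beta}. \tag{9}$$

By the last inequality, statements about the growth of consumption apply also to capital. It shows too that $c_t>L$ implies $k_t>0$, whence

$$E_ty_{t+1}=y_t\quad\text{on }\{c_t>L\}. \tag{10}$$

We shall use the following standard fact (Neveu, 1972, Section VII-2). A square-integrable martingale converges a.s. where the sum of the conditional variances of its increments is finite. Where that sum is infinite, the martingale is a.s. of smaller order than its partial sums.

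For non-decreasing random sequences, write $A_T\approx A'_T$ if a.s. either both are bounded, or both tend to infinity with ratio tending to one. The next lemma is a known form of Lévy's extension of the Borel–Cantelli lemma.

**Lemma 2.** *Let $a_t\ge0$ be adapted to some information structure, with $E_{t-1}a_t^2\le C\,E_{t-1}a_t<\infty$ for a constant $C$. Then $\sum_{t\le T}a_t\approx\sum_{t\le T}E_{t-1}a_t$. In particular this holds if the $a_t$ are uniformly bounded.*

*Proof.* The difference of the two sums is a square-integrable martingale whose conditional variances add up to at most $C\sum_{t\le T}E_{t-1}a_t$. ∎

Assume A.(i), and put
$$Q_T=\sum_{t=1}^T(\Delta c_t)^2,\qquad \Pi_T=\sum_{t=0}^Tp_t^2 .$$
Lemma 2 gives $Q_T\approx\sum_{t<T}q_t$ and $V_T\approx\sum_{t\le T}\varepsilon_t^2$. Summing (4), and applying Lemma 2 to the bounded variables $\mathrm{Var}_tH_t$, we obtain

$$V_T\approx(\beta^{-2}-1)\sum_{t<T}\mathrm{Var}_tH_t. \tag{11}$$

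Next, (6) and the convexity of the square give
$$p_t^2\le\beta E_tp_{t+1}^2+\frac{\beta^2}{1-\beta}\,d_t^2 .$$
Sum over $t<T$. Where $\Pi_\infty=\infty$, Lemma 2 shows that both $\sum_{t<T}p_t^2$ and $\sum_{t<T}E_tp_{t+1}^2$ are asymptotic to $\Pi_T$. On that event, therefore,
$$\big(1-\beta+o(1)\big)\Pi_T\le\frac{\beta^2}{1-\beta}\sum_{t<T}d_t^2.$$
Finally, apply Minkowski's inequality to (5). These estimates give

**Lemma 3.** *Under A.(i), a.s.*

$$\Pi_T\le(1-\beta)^{-2}\sum_{t<T}d_t^2+O(1), \tag{12}$$

$$\Big|Q_T^{1/2}-\Big(\sum_{t\le T}\varepsilon_t^2\Big)^{1/2}\Big|\le(1+1/\beta)\,\Pi_T^{1/2}, \tag{13}$$

*where the bound in $O(1)$ may depend on the state. Since $d_t^2\le q_t$, it follows that $Q_\infty<\infty$ a.s. implies $V_\infty<\infty$.*

For examples we need a way of constructing problems whose solution is known.

**Lemma 4.** *Let $m>0$. Let $c$ be an adapted process with $c_0$ constant, $c_t\ge m$, and uniformly bounded increments satisfying $\Delta c_t\ge-(1-\beta)m$. Suppose that $E_tu(c_{t+1})\le u(c_t)$, with equality on $\{c_t>m\}$. Put*
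$$k_t=\frac{\beta(c_t-m)}{1-\beta},\qquad e_t=m+\frac{\Delta c_t}{1-\beta},\qquad W=c_0+k_0 .$$
*Then $e$ is non-negative and bounded, and $k$ is the optimal plan, with consumption $c$.*

*Proof.* Equation (1) is checked directly. For any other plan $k'$, concavity and summation by parts give, as in Foldes' sufficiency proof,
$$E\sum_{t\le T}\beta^t[U(c'_t)-U(c_t)]\le E\sum_{t<T}\beta^t(E_ty_{t+1}-y_t)(k'_t-k_t)+\beta^TE\{y_Tk_T\}.$$
Each term of the sum on the right is non-positive, since its first factor vanishes unless $k_t=0$. The last term tends to zero because $y_T\le u(m)$ and $k_T$ grows at most linearly. ∎

## IV. CONVERGENCE OF SHADOW PRICES

By (11), the events $\{V_\infty=\infty\}$ and $\{\sum_t\mathrm{Var}_tH_t=\infty\}$ agree a.s. Either form may be used in what follows.

**Theorem 1.** *(a) Under A.(i), $c_\infty=\infty$ a.s. on $\{V_\infty=\infty\}$.*

*(b) Fix $\beta$ and let $U$ satisfy A.(ii). In order that*

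$$\{c_\infty=\infty\}=\{V_\infty=\infty\}\quad\text{a.s.} \tag{14}$$

*for every information structure, every $W$ and every bounded income process, it is necessary and sufficient that*

$$\int_1^\infty\frac{u'(x+b)}{u'(x)}\,dx=\infty\qquad\text{for every }b>0. \tag{15}$$

*(c) If the absolute risk aversion $-u'/u$ is non-increasing, then A.(ii) and (15) hold.*

*Proof of (a).* By Doob's decomposition, $y$ is a non-negative martingale minus a non-decreasing process with a finite limit. The squared increments of an $L^1$-bounded martingale have a finite sum a.s. (Austin, 1966). Hence $\sum(\Delta y_t)^2<\infty$ a.s.

Where $c_\infty<\infty$, the path of $c$ stays in a compact subinterval of $(0,\infty)$, on which $|u'|$ is bounded away from zero. There $Q_\infty<\infty$, and Lemma 3 gives $V_\infty<\infty$.

*Proof of sufficiency in (b).* We show that finite risk rules out large falls of consumption at late dates, whereas divergence requires infinitely many such falls.

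[1] The martingale $M_t=\sum_{j\le t}\varepsilon_j$ converges a.s. on $\{V_\infty<\infty\}$. Since $0\le p_t\le\beta L$, summing (5) gives
$$c_t-c_s\ge M_t-M_s-\beta L\qquad(t>s).$$
Hence, a.s. on $\{V_\infty<\infty\}$,

$$c_t>c_s-2L\quad\text{for all sufficiently large }s\text{ and all }t>s. \tag{16}$$

[2] Consider integers $n\ge2$ with $2nL>W$, and let $T_n$ be the first date at which $c_t\ge2nL$. On $\{T_n<\infty\}$ we have $c_{T_n}\le(2n+1)L$, by (9). Let $\tau$ be the first later date at which $c$ lies outside the open interval $\big((2n-2)L,(2n+2)L\big)$. Define
$$G_n=\{T_n<\infty\}\setminus\{\tau=T_{n+1}<\infty\}\in\mathcal A_{T_{n+1}}.$$
Thus $G_n$ is the event that consumption reaches $2nL$ and then fails to leave this interval at its upper end.

By (9) and (10), $y$ is a bounded martingale between $T_n$ and $\tau$. It starts at or above $u((2n+1)L)$. Its terminal value, taken as a limit if $\tau=\infty$, is at most $u((2n-3)L)$ on $G_n$ and at most $u((2n+2)L)$ otherwise. Optional stopping gives, on $\{T_n<\infty\}$,

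$$P(G_n\mid\mathcal A_{T_n})\ \ge\ \frac{u((2n+1)L)-u((2n+2)L)}{u((2n-3)L)-u((2n+2)L)}\ \ge\ \frac15\,\frac{u'((2n+2)L)}{u'((2n-3)L)} . \tag{17}$$

The second inequality holds because $|u'|$ is non-increasing.

[3] For the same reason, the last ratio of derivatives in (17) is at least $u'(x+7L)/u'(x)$ for every positive $x\in[(2n-5)L,(2n-3)L]$. So (15), with $b=7L$, shows that the lower bounds in (17) have an infinite sum.

On $\{c_\infty=\infty\}$ every $T_n$ is finite. Apply Lemma 2 to the indicators of the $G_n$ and the σ-algebras $\mathcal A_{T_n}$. It shows that infinitely many $G_n$ occur, a.s. on this event. On this event $\tau$ is also always finite, so $G_n$ entails
$$c_\tau\le(2n-2)L\le c_{T_n}-2L.$$
Since $T_n\to\infty$, (16) fails. Thus $\{c_\infty=\infty,\ V_\infty<\infty\}$ is null, which with (a) proves (14).

*Proof of necessity in (b).* Suppose that the integral in (15) is finite for some $b$. Put $m=(b+2)/(1-\beta)$ and choose an integer $n_0\ge m+b+2$.

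Let consumption start at $n_0$. From level $n$, provided it has not yet fallen, let it fall to $n-b-2$ with probability
$$\pi_n=\frac{u(n)-u(n+1)}{u(n-b-2)-u(n+1)}\in(0,1),$$
and otherwise rise to $n+1$. After a fall it stays constant. Take the information structure generated by $c$. Then $u(c_t)$ is a martingale, and by Lemma 4, $c$ is optimal for an income bounded by some $L$.

By the convexity of $u$,
$$\pi_n\le\frac{u'(n)}{u'(n-b-1)}\le\int_{n-b-1}^{n-b}\frac{u'(x+b)}{u'(x)}\,dx .$$
So $\sum\pi_n<\infty$, and $P\{c_\infty=\infty\}=\prod_{n\ge n_0}(1-\pi_n)>0$.

After a fall the revisions vanish. Before it, the next revision has two possible values in $[-L,L]$, one of which has probability $\pi_n$. Hence $V_\infty\le4L^2\sum\pi_n<\infty$ a.s., and (14) fails.

*Proof of (c).* Write $A=-u'/u$. Then $-u'=Au$ is non-increasing, so $u$ is convex. For $x\ge1$,
$$|u'(x)|\le A(1)\,u(x)\le A(1)\exp\{A(1)b\}\,u(x+b).$$
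The integrand in (15) is therefore at least a positive constant times $-u'(x+b)/u(x+b)$. This has an infinite integral because $u(\infty)=0$. ∎

As an illustration, let incomes be independent and uniformly bounded, with no advance information, and let absolute risk aversion be non-increasing. Then $\varepsilon_t=(1-\beta)(e_t-Ee_t)$. Wealth tends to infinity a.s. if $\sum\mathrm{Var}\,e_t=\infty$, and is a.s. bounded otherwise. With dependent incomes both outcomes can have positive probability, and (14) says which histories lead to which.

## V. THE LAW OF GROWTH

Convexity of $u$ is not needed in this Section. We use instead

ASSUMPTION (iii). As $x\to\infty$, $u'(x+b)/u'(x)\to1$ uniformly for $b$ in bounded sets.

This holds if relative risk aversion has a finite positive limit. It also holds if absolute prudence $-u''/u'$ exists and tends to zero.

We associate a diffusion with $U$ as follows. Let $Y$ be a Brownian motion started at $u(c_0)$, and let $\zeta$ be the time at which it reaches zero. For $s<\zeta$ put

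$$J(s)=\int_0^s\frac{dr}{\big[u'(u^{-1}(Y_r))\big]^2},\qquad D(J(s))=u^{-1}(Y_s). \tag{18}$$

Thus $D$, defined on $[0,J(\zeta-))$, is the diffusion with unit variance for which $u(D)$ is a local martingale. If $u$ has a continuous second derivative, Itô's formula gives

$$dD=-\frac{u''(D)}{2u'(D)}\,dv+dB_v, \tag{19}$$

where $B$ is a standard Brownian motion. Apart from its starting point, the law of $D$ does not involve income, information or $\beta$.

**Theorem 2.** *Let A.(i) and A.(iii) hold. There is a probability space carrying a copy in law of the sequence $(c_t,V_t)$, the diffusion $D$ started at $c_0$, and finite random times $0=S_0\le S_1\le\cdots$, such that*

$$c_t=D(S_t)\quad\text{for all }t,\qquad\qquad S_t/V_t\to1\quad\text{a.s. on }\{V_\infty=\infty\}. \tag{20}$$

*On that event, a.s. for all large $t$, $|D(v)-c_t|\le L$ whenever $S_t\le v\le S_{t+1}$.*

*Proof.* [1] We first show that

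$$Q_T/V_T\to1\quad\text{a.s. on }\{V_\infty=\infty\}. \tag{21}$$

For $x>L$ put $\delta(x)=\sup_{|b|\le L}|u'(x+b)/u'(x)-1|$. By (9) and the mean value theorem, on $\{c_t>L\}$,

$$\big|\Delta y_{t+1}/u'(c_t)-\Delta c_{t+1}\big|\le\delta(c_t)\,|\Delta c_{t+1}| . \tag{22}$$

Taking conditional expectations and using (10), we find that $d_t^2\le\delta(c_t)^2q_t$ on this event.

On $\{V_\infty=\infty\}$, Theorem 1(a) gives $c_t\to\infty$, so $\delta(c_t)\to0$. Lemma 3 gives $Q_\infty=\infty$ there. Since $Q_T\approx\sum_{t<T}q_t$, it follows that $\sum_{t<T}d_t^2=o(Q_T)$. Then (12) gives $\Pi_T=o(Q_T)$. By (13), $Q_T$ is asymptotic to $\sum_{t\le T}\varepsilon_t^2$, and hence to $V_T$.

[2] Skorokhod's embedding may be stated as follows (Kallenberg, 2002, Lemmas 14.4 and 14.5). Given a distribution $\mu$ with mean $\bar\mu$, one can draw two points, by a rule measurable in $\mu$, with these properties. The points enclose $\bar\mu$, possibly coinciding with it, and lie a.s. in any given set carrying $\mu$. An independent Brownian motion started at $\bar\mu$, and stopped on reaching either point, has distribution $\mu$. The stopping time has mean $\int(x-\bar\mu)^2d\mu$ and second moment at most $4\int(x-\bar\mu)^4d\mu$.

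Take a variable with the law of $c_0$, a Brownian motion $Y$ started at $u(c_0)$, and an independent sequence of independent uniform variables to be used for drawings. Set $R_0=0$ and $V_0=0$.

Suppose that $(c_j,V_j)_{j\le t}$ and a time $R_t<\zeta$ have been constructed, with $Y(R_t)=u(c_t)$. Let $\mu$ be the conditional distribution of $y_{t+1}$ given these values in the original model. It is carried by $(0,\infty)$. By (7) and (10), $0<\bar\mu\le y_t$, with $\bar\mu=y_t$ if $c_t>L$.

Let $Y$ run from $R_t$ until it reaches $\bar\mu$, and then embed $\mu$, using a fresh uniform variable. Call the resulting time $R_{t+1}$. It is less than $\zeta$, since $\bar\mu$ and both points drawn are positive. Put $c_{t+1}=u^{-1}(Y(R_{t+1}))$. With another fresh variable, draw $V_{t+1}$ from its conditional distribution given $(c_j,V_j)_{j\le t}$ and $c_{t+1}$.

By the strong Markov property, the sequence so constructed has the law of $(c_t,V_t)$. In particular it satisfies (21), (22) and Theorem 1(a). Define $D$ by (18) and set $S_t=J(R_t)$. Then $c_t=D(S_t)$.

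If $c_t>L$, the distribution $\mu$ has mean $y_t$ and is carried by $u([c_t-L,c_t+L])$. Hence

$$|u^{-1}(Y_r)-c_t|\le L\qquad\text{for }R_t\le r\le R_{t+1}. \tag{23}$$

This proves the last assertion of the Theorem.

[3] It remains to compare the clocks. Let $\mathcal H_t$ be generated by $Y$ up to $R_t$ and by the uniform variables used in the first $t$ steps. Let $I_t$ be the indicator of $\{c_t>L,\ \delta(c_t)\le\frac12\}$, and put
$$a_{t+1}=I_t\,\frac{\Delta R_{t+1}}{u'(c_t)^2},\qquad a'_{t+1}=I_t\,\frac{(\Delta y_{t+1})^2}{u'(c_t)^2}.$$
By (22), $a'_{t+1}\le9L^2/4$. The moment formulae of the embedding give
$$E(a_{t+1}\mid\mathcal H_t)=E(a'_{t+1}\mid\mathcal H_t),\qquad E(a_{t+1}^2\mid\mathcal H_t)\le4E(a_{t+1}'^{\,2}\mid\mathcal H_t)\le9L^2E(a_{t+1}\mid\mathcal H_t).$$
Two applications of Lemma 2 now show that $\sum_{t\le T}a_t\approx\sum_{t\le T}a'_t$.

On $\{V_\infty=\infty\}$ we have $\delta(c_t)\to0$, and $I_t=1$ for all large $t$. By (22), $\sum_{t\le T}a'_t$ is asymptotic to $Q_T$. By (18) and (23), for large $t$ the increment $\Delta S_{t+1}$ lies between $(1+\delta(c_t))^{-2}a_{t+1}$ and $(1-\delta(c_t))^{-2}a_{t+1}$. So $S_T$ is asymptotic to $\sum_{t\le T}a_t$. Together with (21), this gives $S_T/V_T\to1$. ∎

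Now let $u(x)=x^{-\gamma}$ with $\gamma>0$. Equation (19) becomes
$$dD=\frac{\gamma+1}{2D}\,dv+dB_v,$$
so $D$ is the Bessel process of dimension $\gamma+2$, which has infinite lifetime. Denote by $\rho$ this process started at zero. The variable $\rho(1)^2$ has the chi-square distribution with $\gamma+2$ degrees of freedom.

**Corollary.** *Let $u(x)=x^{-\gamma}$ and let A.(i) hold.*

*(a) A.s. on $\{V_\infty=\infty\}$,*
$$\limsup_{t\to\infty}\frac{c_t}{\sqrt{2V_t\log\log V_t}}=1,\qquad \liminf_{t\to\infty}\frac{c_t\,(\log V_t)^a}{\sqrt{V_t}}=\begin{cases}0,&0<a\le1/\gamma,\\ \infty,&a>1/\gamma.\end{cases}$$

*(b) Suppose that $V_\infty=\infty$ a.s., and put $\tau(v)=\min\{t:V_t>v\}$. Then, as $n\to\infty$, the process $\big(c_{\tau(nv)}/\sqrt n;\ v\ge0\big)$ converges in law to $\rho$ in the Skorokhod topology.*

*Proof.* Two known properties of this Bessel process are needed (Motoo, 1959; Shiga and Watanabe, 1973). First, $\limsup D(v)/\sqrt{2v\log\log v}=1$ a.s. Secondly, let $g$ decrease to zero. Then the event that $D(v)<\sqrt v\,g(v)$ for arbitrarily large $v$ has probability one or zero according as $\int^\infty g(v)^\gamma\,dv/v$ diverges or converges.

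Take for $g$ the positive multiples of $(\log v)^{-a}$. This gives (a) with $D(v)$ and $v$ in place of $c_t$ and $V_t$. For large $t$ and $S_t\le v\le S_{t+1}$, Theorem 2 gives $|D(v)-c_t|\le L$. It also gives $v/V_t\to1$, because $\Delta V_t\le L^2$. So (a) follows.

For (b), note that $v<V_{\tau(v)}\le v+L^2$, so that $S_{\tau(v)}/v\to1$ a.s. By monotonicity, $S_{\tau(nv)}/n\to v$ uniformly on bounded intervals, a.s. The process $D(n\,\cdot)/\sqrt n$ is a Bessel process started at $c_0/\sqrt n$, and converges in law to the continuous process $\rho$. Composing the two gives the result. ∎

*Example.* A.(iii) cannot simply be omitted. Let $u(x)=\exp(-x)$ for $x\ge1$, and put $m=1/(1-\beta)$ and $\lambda=\tanh\frac12$. Let $c$ be a random walk on $\{m,m+1,\dots\}$ with steps $\pm1$. From $m$ it moves up surely, and elsewhere it moves up with probability $(1+\lambda)/2$. Lemma 4 applies, and $c_t/t\to\lambda$.

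Iterating (6) shows that $p_t$ tends to $\beta\lambda/(1-\beta)$ as $c_t\to\infty$. So (5) gives $V_t/t\to1-\lambda^2$. Therefore $c_t/V_t\to\frac12\sinh1$, whereas $D(v)/v\to\frac12$, and (20) is impossible.

## VI. UNBOUNDED INCOMES

A.(i) excludes some common specifications, such as log-normal incomes. For constant relative risk aversion and stationary risks, it can be replaced by a finite variance.

Call the environment *stationary and ergodic* if there is an invertible, measure-preserving, ergodic transformation $\theta$ of $\Omega$ such that $\mathcal A_t=\theta^{-t}\mathcal A_0$ and $e_t=e_0\circ\theta^t$, where $e_0$ is $\mathcal A_0$-measurable. Then $(h_t)$ and $(\varepsilon_t)$ are stationary, and by (4)

$$\sigma^2:=E\varepsilon_1^2=(\beta^{-2}-1)\,E(H_0-h_0)^2 . \tag{24}$$

Thus $\sigma>0$ unless the present value of future income is known in advance.

**Theorem 3.** *Let $u(x)=x^{-\gamma}$ with $\gamma>0$. Let the environment be stationary and ergodic, with $Ee_0^2<\infty$ and $\sigma>0$. Then $c_t\to\infty$ a.s., and $\big(c_{\lfloor nv\rfloor}/\sqrt n;\ v\ge0\big)$ converges in law to $\sigma\rho$. Moreover*

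$$\frac{Ec_t^2}{t}\to(\gamma+2)\sigma^2,\qquad\frac{Ek_t}{\sqrt t}\to\frac{\sqrt2\,\beta\sigma}{1-\beta}\cdot\frac{\Gamma\big(\frac{\gamma+3}2\big)}{\Gamma\big(\frac{\gamma+2}2\big)} . \tag{25}$$

*Proof.* Lemma 1 gives $0\le p_t\le h_t$. By (5), therefore,
$$|\Delta c_{t+1}|\le z_{t+1}:=|\varepsilon_{t+1}|+h_t/\beta+h_{t+1}.$$
The sequence $(z_t)$ is stationary and square-integrable. From (8) and $p_t\ge0$ we also obtain

$$c_{t+1}\ge(1-\beta)k_t/\beta\ge c_t-h_t/\beta. \tag{26}$$

Iteration of (6) gives, with convergence in $L^2$,

$$p_t=\sum_{j\ge1}\beta^jE_t\Delta c_{t+j}=\sum_{j\ge1}\beta^jE_td_{t+j-1}. \tag{27}$$

[1] *Divergence.* Let $G=\{c_\infty<\infty\}$ and $g_t=P(G\mid\mathcal A_t)$, so that $g_t\to I(G)$ in $L^2$. On $G$ we have $\Delta c_t\to0$. By uniform integrability, $E\{|\Delta c_t|I(G)\}\to0$. The Cauchy–Schwarz inequality then gives $E\{|\Delta c_{t+j}|\,g_t\}\to0$ for each $j$, and these expectations are bounded by $Ez_1$.

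By (27), $E\{p_tI(G)\}=E\{p_tg_t\}\to0$. So (5) gives $E\{|\varepsilon_t|I(G)\}\to0$. By the ergodic theorem, the averages of these last numbers tend to $P(G)\,E|\varepsilon_1|$. Since $\sigma>0$, it follows that $P(G)=0$.

[2] *The drift.* We claim that

$$r_t:=2c_td_t-(\gamma+1)q_t\to0\quad\text{in }L^1. \tag{28}$$

Let $A_t=\{c_t>2h_t/\beta\}$. By [1], $P(A_t)\to1$. Outside $A_t$ we have
$$|r_t|\le(4h_t/\beta)E_tz_{t+1}+(\gamma+1)E_tz_{t+1}^2.$$
The right side is stationary and integrable, so the contribution to $E|r_t|$ from outside $A_t$ tends to zero.

On $A_t$, (26) shows that $k_t>0$ and that $x_{t+1}:=\Delta c_{t+1}/c_t\ge-\frac12$. Hence (7) reads $E_t(1+x_{t+1})^{-\gamma}=1$. The function
$$\psi(x)=\frac{2\,[(1+x)^{-\gamma}-1+\gamma x]}{\gamma x^2}-(\gamma+1),\qquad\psi(0)=0,$$
is bounded and continuous on $[-\frac12,\infty)$, and on $A_t$ we have
$$r_t=E_t\{\psi(x_{t+1})(\Delta c_{t+1})^2\}.$$
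Now $|x_{t+1}|\le z_{t+1}/c_t\to0$ in probability, and the $z_t^2$ are uniformly integrable. This proves (28).

[3] *The increments.* By (28), $c_td_t$ is bounded in $L^1$, so $d_t\to0$ in probability. Since $0\le d_t\le E_tz_{t+1}$, the convergence holds in $L^2$. By (27), $p_t\to0$ in $L^2$, and by (5), $\Delta c_t-\varepsilon_t\to0$ in $L^2$. Consequently the martingale differences $\xi_{t+1}=\Delta c_{t+1}-d_t$ satisfy $\xi_t-\varepsilon_t\to0$ in $L^2$.

[4] *The limit.* Write
$$c_{t+1}^2-c_t^2=2c_t\xi_{t+1}+b_{t+1},\qquad b_{t+1}=2c_td_t+(\Delta c_{t+1})^2\ge0 .$$
Define
$$X^n_v=\frac{c^2_{\lfloor nv\rfloor}}n,\qquad K^n_v=\frac1n\Big(c_0^2+\sum_{t\le nv}b_t\Big),\qquad M^n_v=\frac1{\sqrt n}\sum_{t\le nv}\xi_t.$$
Then

$$X^n_v=K^n_v+2\int_0^v\sqrt{|X^n_{s-}|}\;dM^n_s . \tag{29}$$

By [2] and [3],
$$b_{t+1}-(\gamma+1)E_t\varepsilon_{t+1}^2-\varepsilon_{t+1}^2\to0\quad\text{in }L^1.$$
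The ergodic theorem therefore gives $K^n_v\to(\gamma+2)\sigma^2v$ in $L^1$ for each $v$. By monotonicity the convergence is uniform on bounded intervals, in probability. Taking expectations in (29) gives the first limit in (25).

The normalised partial sums of stationary ergodic martingale differences with variance $\sigma^2$ converge in law to $\sigma B$ (Billingsley, 1968, Theorem 23.1). This applies to the $\varepsilon_t$. By [3] and Doob's maximal inequality, $M^n$ has the same limit. Also $E(M^n_v)^2\le vEz_1^2$.

We now use the following case of Kurtz and Protter (1991, Theorem 5.4). Suppose that adapted processes satisfy $X^n=K^n+\int f(X^n_-)\,dM^n$, where $f$ is continuous and the $M^n$ are martingales with $\sup_nE(M^n_v)^2<\infty$ for each $v$. Suppose that $(K^n,M^n)$ converges in law, and that the limiting equation has a global solution which is locally unique in law. Then $X^n$ converges in law to that solution.

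The limiting form of (29) is
$$X_v=(\gamma+2)\sigma^2v+2\sigma\int_0^v\sqrt{|X_s|}\,dB_s .$$
This is the squared Bessel equation. Its solution is pathwise unique and has the law of $\sigma^2\rho^2$ (Shiga and Watanabe, 1973). Taking square roots gives the asserted convergence.

Finally, $c_t/\sqrt t$ is bounded in $L^2$, so
$$Ec_t/\sqrt t\to\sigma E\rho(1)=\sigma\sqrt2\;\Gamma\big(\tfrac{\gamma+3}2\big)\big/\Gamma\big(\tfrac{\gamma+2}2\big).$$
Since $|(1-\beta)k_t-\beta c_t|=|p_t-h_t|\le h_t$, the second limit in (25) follows. ∎

Three consequences may be noted under the hypotheses of Theorem 3.

First, $c_t/Ec_t$ converges in law to $\rho(1)/E\rho(1)$. Among savers who face independent copies of the same risk, the distribution of relative consumption thus settles to a form which depends on $\gamma$ alone.

Secondly, a finer stationary information structure cannot raise $\sigma$, as (24) shows. This is the inequality of West (1988). By (25), better information which leaves $\sigma$ positive reduces expected long-run wealth in exactly the proportion in which it reduces $\sigma$.

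Thirdly, suppose that next period's income always has a positive conditional probability of being zero. Then $c_{t+1}>0$ forces $k_t>0$, so $y$ is a true martingale, as in Foldes (1978a). Yet on $v>0$ the rescaled shadow price $n^{\gamma/2}y_{\lfloor nv\rfloor}$ converges in law to $(\sigma\rho(v))^{-\gamma}$. The expectation of this limit is proportional to $v^{-\gamma/2}$, so it is only a local martingale. The weakening of the martingale condition which Foldes (1978b) encountered in continuous time therefore appears also in the long run of the discrete model.
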